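# AGOP–Subspace Alignment from One Variance Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the Main AGOP–Subspace Alignment theorem, Theorem 3 of the working draft *Separation in Feature Alignment Between Muon and SGD* [Draft]. We refer to the draft's results as Theorem D3, Lemma D11, and so on. The theorem concerns Gaussian inputs and a smooth student whose width is proportional to the dimension and whose rows are bounded and nearly isotropic. It expresses the cosine between the trace-centered average gradient outer products (AGOPs) of student and teacher through a single vector $s$.

The draft expands the student AGOP over pairs of neurons, then uses Price's theorem, a Taylor expansion and Hadamard-product estimates. This can be avoided because $s/\sqrt m$ is the *mean* of the student's gradient. The rest of the AGOP is the *covariance* of that gradient, which is small because the Hessian is small.

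Results and their scope (informal):

- **Main theorem (Section 4).** We prove Theorem D3 in full, with an explicit constant and one derivative fewer on the activation. The whole argument is Lemma 1, Lemma 3 and the proof of Theorem 2. For a fixed teacher and axial strength bounded below, the error improves from $O(p^{-1/2})$ to $O(p^{-1})$.
- **Single neuron (Section 3).** We obtain the linear-versus-quadratic separation of Theorem D1, with the exact first-order drift at every angle. The Muon case needs an increasing activation, as in the draft's proof, and contains a cubic term that the draft omits.
- **Multi-index drifts (Sections 5 and 6).** These supplementary sections do not prove Theorems D4 and D5 as printed. We give a counterexample to D4 and a corrected expansion. We recover the bound of D5 only above an angle threshold of order at most $p^{-1/4}$.

The tools are classical. Lemma 1 is the Maurey–Pisier rotation argument [Pisier, 1986], which gives the Gaussian Poincaré inequality up to a constant; see Chatterjee [2009] for its use with Hessian bounds. The closest earlier argument we know is that of Sonthalia et al. [2025], who bound the covariance of hidden-layer features by the Poincaré inequality. Lemma 3 applies the same device to the input gradient. Ba et al. [2022] extract a rank-one term from the weight gradient by centering the activation's derivative. For AGOP alignment under Muon in other models, see Kumar [2026].

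## 2 Problem Setting: Gaussian Inputs and One Neuron

Throughout, $x\sim\mathcal N(0,I_p)$ with $p\ge2$, and $\xi$ is a scalar standard normal variable. We use Gaussian integration by parts, $\mathbb E[xF(x)]=\mathbb E[\nabla F(x)]$, and one inequality.

**Lemma 1** (Gaussian rotation). *Let $x,x'$ be independent standard Gaussian vectors in any dimension, and put $x_t=x\cos t+x'\sin t$. Let $q\ge1$, and let $F$ be differentiable with $\Lambda:=(\mathbb E\|\nabla F(x)\|^q)^{1/q}<\infty$. Then, for $\theta\ge0$,*

$$\|F(x_\theta)-F(x)\|_{L^q}\le\theta\,\Lambda\|\xi\|_{L^q},\qquad \|F(x)-\mathbb EF(x)\|_{L^q}\le\tfrac\pi2\,\Lambda\|\xi\|_{L^q}.$$

*In particular, $\operatorname{Var}F(x)\le3\sup\|\nabla F\|^2$.*

*Proof.* For each $t$, the vectors $x_t$ and $\dot x_t=-x\sin t+x'\cos t$ are independent standard Gaussians. Hence $\frac{d}{dt}F(x_t)=\nabla F(x_t)^\top\dot x_t$ has $L^q$ norm $\Lambda\|\xi\|_{L^q}$. Integrating over $[0,\theta]$ and using Minkowski's inequality gives the first bound. For the second, take $\theta=\pi/2$, so that $x_\theta=x'$, and apply Jensen's inequality in $x'$. □

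**One-neuron model.** The student $w$ and teacher $w_*$ are unit vectors at angle $\theta\in(0,\pi)$. The activation $\sigma$ is twice differentiable with $\sigma'(0)>0$. The draft leaves integrability implicit; we take $\sigma(\xi),\sigma'(\xi),\sigma''(\xi)\in L^6$.

As is usual in on-line learning [Saad and Solla, 1995], we work in the plane of the two vectors. Write $w_*=w\cos\theta+n\sin\theta$, with $n$ a unit vector orthogonal to $w$, and set

$$u=w^\top x,\qquad z=n^\top x,\qquad v=w_*^\top x=u\cos\theta+z\sin\theta .$$

Then $u$ and $z$ are independent standard normals.

**Definition 1** (One-sample steps). *A step replaces $w$ by $w-\eta\Delta$, where*

$$\Delta^{\rm SGD}=(\sigma(u)-\sigma(v))\,\sigma'(u)\,x,\qquad \Delta^{\rm MUON}=\operatorname{sign}(\sigma(u)-\sigma(v))\,\frac{x}{\|x\|}.$$

*With $\rho(y)=y^\top w_*/\|y\|$ and $\rho(0)=0$, its drift is $\delta:=\mathbb E[\rho(w-\eta\Delta)-\rho(w)]$.*

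## 3 Single neuron: The two drifts

**Theorem 1** (Linear and quadratic drift). *In the model of Section 2:*

*(i) If $\sigma$ is strictly increasing, then, with $\kappa_p:=\mathbb E[|x_1|/\|x\|]\sim\sqrt{2/(\pi p)}$,*

$$\delta^{\rm MUON}=\eta\kappa_p\sin\theta\cos\tfrac\theta2+O(\eta^2)=\eta\kappa_p\theta\,\big(1+O(\theta^2)\big)+O(\eta^2).$$

*(ii) With $C_{\rm SGD}:=\mathbb E[\sigma'(\xi)^2]>0$,*

$$\delta^{\rm SGD}=\eta\sin^2\theta\;\mathbb E[\sigma'(u)\sigma'(v)]+O(p\eta^2)=C_{\rm SGD}\,\eta\theta^2+O(\eta\theta^4+p\eta^2).$$

*The implied constants depend only on $\sigma$.*

The draft absorbs the factor $p$ in its $O(\eta^2)$. Both parts reduce to one coordinate of the mean step.

**Lemma 2** (Tangential coordinate). $\delta=-\eta\sin\theta\;\mathbb E[n^\top\Delta]+O(\eta^2\,\mathbb E\|\Delta\|^2)$.

*Proof.* We have $\nabla\rho(w)=n\sin\theta$, and the Hessian of $\rho$ is bounded within distance $1/2$ of $w$. Thus $\rho(w+h)-\rho(w)=\sin\theta\;n^\top h+O(\|h\|^2)$ for $\|h\|\le1/2$. The same holds for $\|h\|>1/2$ because $|\rho|\le1$. □

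### 3.1 The Muon step

*Proof of (i).* Let $d=(w_*-w)/\|w_*-w\|$. Monotonicity gives $-\Delta=\operatorname{sign}(d^\top x)\,x/\|x\|$. As in Lemma D2, the components orthogonal to $d$ have mean zero by reflection, so $-\mathbb E\Delta=\kappa_pd$. Since $n^\top d=\sin\theta/(2\sin\frac\theta2)=\cos\frac\theta2$, Lemma 2 gives the formula. The length and direction of $x$ are independent, so $\kappa_p=\mathbb E|x_1|/\mathbb E\|x\|\sim\sqrt{2/(\pi p)}$. □

**Remark 1.** Monotonicity, which the draft assumes in Proposition D1, cannot simply be dropped. Take $\sigma(t)=2c\tanh(t/c)-t$, which is odd with $\sigma'(0)=1$. As $\theta\to0$, bounded convergence gives $-\mathbb E[n^\top\Delta]\to\mathbb E[\operatorname{sign}(\sigma'(u))\,|z|/\|x\|]$. This limit is negative for small $c>0$.

### 3.2 The SGD step

*Proof of (ii).* Integration by parts in $z$ gives

$$-\mathbb E[n^\top\Delta]=\mathbb E\big[z\,\sigma'(u)(\sigma(v)-\sigma(u))\big]=\sin\theta\;\mathbb E[\sigma'(u)\sigma'(v)].$$

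By Lemma 1 with $F=\sigma'$,

$$\mathbb E[\sigma'(u)\sigma'(v)]=C_{\rm SGD}-\tfrac12\,\mathbb E\big[(\sigma'(u)-\sigma'(v))^2\big]=C_{\rm SGD}+O(\theta^2).$$

Hölder's inequality gives $\mathbb E\|\Delta\|^2=O(p)$, and Lemma 2 finishes the proof. □

## 4 Multi-index models: AGOP–subspace alignment

### 4.1 Model and notation

Let $1\le r<p$, let $U\in\mathbb R^{p\times r}$ have orthonormal columns, and put $P_\star=UU^\top$. Let $W\in\mathbb R^{m\times p}$ have rows $w_j^\top$. The teacher and student are

$$y(x)=\sigma_\star(U^\top x),\qquad f(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(w_j^\top x),\qquad g:=\phi'.$$

Their AGOPs are $\Sigma_{\rm t}=\mathbb E[\nabla y\nabla y^\top]$ and $\Sigma_{\rm s}=\mathbb E[\nabla f\nabla f^\top]$. By the chain rule,

$$\Sigma_{\rm t}=UA_\star U^\top,\qquad A_\star:=\mathbb E[\nabla\sigma_\star(Z)\nabla\sigma_\star(Z)^\top],\quad Z\sim\mathcal N(0,I_r).$$

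For a $p\times p$ matrix $M$, write $M'=M-\frac{\operatorname{tr}M}{p}I_p$. The map $M\mapsto M'$ is an orthogonal projection for the Frobenius inner product. The student's axis $s$ and axial strength $\kappa_{\rm s}$ are defined by

$$a_j=\mathbb E\,g(\|w_j\|\xi),\qquad s=\sum_{j=1}^m a_jw_j,\qquad \mu=\frac{s}{\sqrt m},\qquad\kappa_{\rm s}=\|\mu\|^2 .$$

A hat denotes normalization in the Euclidean or Frobenius norm.

### 4.2 Assumptions

**Assumption 1** (Regularity). *The activation $\phi$ is $C^2$, with $g$ and $g'$ bounded. The link $\sigma_\star$ is nonconstant and has a Lipschitz gradient.*

**Assumption 2** (Scaling, row norms and AGOP condition). *We have $m/p=\Theta(1)$, $0<\|w_j\|\le c_+$ for all $j$, and*

$$\Big\|\frac1m\sum_{j=1}^m\widehat w_j\widehat w_j^\top-\frac{I_p}p\Big\|_{\rm op}\le\frac{C_{\rm ag}}p .$$

All of this is assumed in Theorem D3, whose cosine is undefined for a constant teacher. Implied constants below depend only on these data. Since $W^\top W\preceq c_+^2\sum_j\widehat w_j\widehat w_j^\top$,

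$$\|W\|_{\rm op}^2\le c_+^2(1+C_{\rm ag})\,\frac mp=O(1). \tag{1}$$

We need no other property of the weights.

### 4.3 The student AGOP and the main theorem

**Lemma 3** (Mean plus covariance). *Under Assumptions 1 and 2,*

$$\Sigma_{\rm s}=\mu\mu^\top+\Gamma,\qquad 0\preceq\Gamma\preceq\varepsilon I_p,\qquad \varepsilon:=\frac{3\|g'\|_\infty^2\|W\|_{\rm op}^4}{m}=O(p^{-1}).$$

*Proof.* With $g$ and $g'$ applied entrywise,

$$\nabla f=\frac1{\sqrt m}W^\top g(Wx),\qquad\nabla^2f=\frac1{\sqrt m}W^\top\operatorname{diag}\big(g'(Wx)\big)W .$$

Thus $\mathbb E\nabla f=\mu$, and $\Gamma:=\Sigma_{\rm s}-\mu\mu^\top$ is the covariance of $\nabla f$. For a unit vector $v$, the function $v^\top\nabla f$ has gradient $(\nabla^2f)v$, of norm at most $\|g'\|_\infty\|W\|_{\rm op}^2/\sqrt m$. Lemma 1 gives $v^\top\Gamma v=\operatorname{Var}(v^\top\nabla f)\le\varepsilon$. □

To pass to cosines we use an elementary bound [Massera and Schäffer, 1958]. For nonzero $X,Y$,

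$$\|\widehat X-\widehat Y\|=\frac{\big\|X-Y+(\|Y\|-\|X\|)\widehat Y\big\|}{\|X\|}\le\frac{2\|X-Y\|}{\|X\|}. \tag{2}$$

**Theorem 2** (AGOP–subspace alignment; Theorem D3). *Suppose Assumptions 1 and 2 hold, $s\ne0$, and $\Sigma_{\rm s}'\neq0$ so that the cosine is defined. Put $u_{\rm s}=U^\top\widehat s$ and $c_{\rm s}=\|P_\star\widehat s\|$. Then*

$$\frac{\langle\Sigma_{\rm s}',\Sigma_{\rm t}'\rangle_F}{\|\Sigma_{\rm s}'\|_F\|\Sigma_{\rm t}'\|_F}=\frac{u_{\rm s}^\top A_\star u_{\rm s}-\frac{\operatorname{tr}A_\star}{p}}{\sqrt{1-\frac1p}\;\|\Sigma_{\rm t}'\|_F}+\mathcal R,\qquad|\mathcal R|\le\frac{2\varepsilon\sqrt p}{\|\Sigma_{\rm s}'\|_F}=O\Big(\frac1{\sqrt p\,\|\Sigma_{\rm s}'\|_F}\Big). \tag{3}$$

*Moreover:*

*(i) If $A_\star$ has eigenvalues $\lambda_1,\dots,\lambda_r$, then*

$$\|\Sigma_{\rm t}'\|_F^2=\sum_{i=1}^r\Big(\lambda_i-\frac{\operatorname{tr}A_\star}p\Big)^2+(p-r)\Big(\frac{\operatorname{tr}A_\star}p\Big)^2>0.$$

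*(ii) If $A_\star=\tau_\star I_r$, the leading term in (3) equals*

$$\frac{c_{\rm s}^2-\frac rp}{\sqrt{1-\frac1p}\,\sqrt{r\big(1-\frac rp\big)}}.$$

*(iii) If $\kappa_{\rm s}\gtrsim1$, then $\|\Sigma_{\rm s}'\|_F\asymp1$ for large $p$, and $\mathcal R=O(p^{-1/2})$.*

*Proof.* Let $N=(\mu\mu^\top)'=\kappa_{\rm s}(\widehat s\widehat s^\top-I_p/p)$, so that $\|N\|_F=\kappa_{\rm s}\sqrt{1-1/p}$. Since $\Sigma_{\rm t}'$ is traceless,

$$\langle N,\Sigma_{\rm t}'\rangle_F=\kappa_{\rm s}\,\widehat s^\top\Sigma_{\rm t}'\widehat s=\kappa_{\rm s}\Big(u_{\rm s}^\top A_\star u_{\rm s}-\frac{\operatorname{tr}A_\star}p\Big).$$

So, as in the draft, the leading term in (3) is the cosine between $N$ and $\Sigma_{\rm t}'$. By Lemma 3,

$$\|\Sigma_{\rm s}'-N\|_F=\|\Gamma'\|_F\le\|\Gamma\|_F\le\varepsilon\sqrt p. \tag{4}$$

Cauchy–Schwarz and (2), with $X=\Sigma_{\rm s}'$ and $Y=N$, now give (3).

The spectrum of $\Sigma_{\rm t}$ consists of the $\lambda_i$ and $p-r$ zeros, which gives (i). In case (ii) this yields $\|\Sigma_{\rm t}'\|_F^2=\tau_\star^2r(1-r/p)$, while $u_{\rm s}^\top A_\star u_{\rm s}=\tau_\star c_{\rm s}^2$. Finally, (iii) follows from (4) and $\kappa_{\rm s}\le\|g\|_\infty^2\|W\|_{\rm op}^2=O(1)$. □

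The bound is deterministic in $W$. It therefore holds uniformly along any trajectory, of either optimizer, on which Assumption 2 holds. This completes the proof of the main theorem.

**Corollary 1** (Sharper remainder). *If in addition $r$ and $\sigma_\star$ are fixed and $\kappa_{\rm s}\gtrsim1$, then $\mathcal R=O(p^{-1})$.*

*Proof.* Lemma 3 gives $\|\Gamma'\|_{\rm op}\le\varepsilon$. Hence

$$|\langle\Sigma_{\rm s}'-N,\Sigma_{\rm t}'\rangle_F|=|\langle\Gamma',\Sigma_{\rm t}\rangle_F|\le\varepsilon\operatorname{tr}A_\star,\qquad \|\Sigma_{\rm s}'\|_F^2-\|N\|_F^2=2\mu^\top\Gamma'\mu+\|\Gamma'\|_F^2 .$$

Both quantities are $O(p^{-1})$, while $\|N\|_F\asymp1$ and $\|\Sigma_{\rm t}'\|_F\asymp1$. □

To replace $s$ by the mean row, define

$$b=\frac1{\sqrt m}\sum_jw_j,\qquad\bar a=\frac1m\sum_ja_j,\qquad D^2=\frac1m\sum_j(a_j-\bar a)^2 .$$

Since $\mu-\bar ab=m^{-1/2}W^\top(a_j-\bar a)_{j\le m}$,

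$$\|\mu-\bar ab\|\le\|W\|_{\rm op}D. \tag{5}$$

**Corollary 2** (Mean row as axis; Corollary D2). *If $D\lesssim1/p$ and $\kappa_{\rm s}\gtrsim1$, replacing $\widehat s$ by $\widehat b$ changes the leading term in (3) by $O(p^{-1})$.*

*Proof.* By (5) and (2), for large $p$ we have $\bar ab\neq0$ and $\widehat s=\pm\widehat b+O(p^{-1})$. The leading term is a quadratic form in $\widehat s$ whose matrix has norm at most $\sqrt2$. □

## 5 SGD

The same tools describe one training step. Keep Assumptions 1 and 2, and let $\phi$ be odd, as in the draft. Put $e=f-y$ and $R=\|e\|_{L^2}>0$. Expectations are over a fresh Gaussian batch $x_1,\dots,x_B$, with $W$ fixed.

Let $\theta=\theta(b)$ be the angle between $b$ and the teacher subspace, with $\theta(0):=0$, and let $\theta^+$ be its value after the step. We assume $\|b\|\gtrsim1$, as does the proof of Theorem D5. The proof of Theorem D4 assumes this of $b/\sqrt m$, which (1) rules out.

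For $0<\theta\le\pi/4$, write $\widehat b=a_\parallel\cos\theta+a_\perp\sin\theta$, with unit vectors $a_\parallel\in\operatorname{im}U$ and $a_\perp\perp\operatorname{im}U$. Put $\nu=-a_\parallel\sin\theta+a_\perp\cos\theta$.

**Lemma 4** (Angle increment). *If $\|b\|\gtrsim1$ and $0<\theta\le\pi/4$, then for every $h$,*

$$\theta(b+h)-\theta(b)=\frac{\nu^\top h}{\|b\|}+O\Big(\frac{\|h\|^2}{\theta}\Big).$$

*Proof.* Rescale so that $\|b\|=1$. The function $\theta(b)=\arctan(\|b-P_\star b\|/\|P_\star b\|)$ has gradient $\nu$ at $b$. Within distance $\frac12\sin\theta$ of $b$, the two norms are at least $\frac12\sin\theta$ and $\frac13$, so the Hessian is $O(1/\theta)$ and Taylor's theorem applies. For larger $h$, the angle changes by at most $\pi\|h\|$, by (2), and $\|h\|=O(\|h\|^2/\theta)$. □

**Proposition 1** (SGD angle drift). *Let $\mu_\star=\mathbb E\nabla\sigma_\star(Z)$. Under the assumptions of this section, for $0<\theta\le\pi/4$,*

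$$\mathbb E[\theta^+-\theta]=-\eta\,\frac{\bar a\;a_\parallel^\top U\mu_\star}{\|b\|}\,\sin\theta+O\Big(\eta D+\frac{\eta R}{\sqrt p}+\frac{\eta^2p}{\theta}\Big).$$

*Proof.* The step moves $b$ by

$$h=-\frac\eta B\sum_{i=1}^Be(x_i)\,\bar g(x_i)\,x_i,\qquad\bar g(x):=\frac1m\sum_jg(w_j^\top x).$$

The function $\bar g$ has mean $\bar a$, and its gradient is $O(p^{-1/2})$ by (1). Lemma 1 gives $\|\bar g-\bar a\|_{L^4}=O(p^{-1/2})$. By Hölder's inequality and integration by parts,

$$\mathbb E[\nu^\top h]=-\eta\,\bar a\,\nu^\top(\mu-U\mu_\star)+O(\eta R/\sqrt p).$$

Here $\nu^\top\mu=O(D)$ by (5), since $\nu\perp b$, and $\nu^\top U\mu_\star=-\sin\theta\;a_\parallel^\top U\mu_\star$.

The student $f$ has mean zero and gradient $O(1)$, so $\|f\|_{L^4}=O(1)$ by Lemma 1. The link $\sigma_\star$ grows at most quadratically. Hence $\|e\|_{L^4}=O(1)$ and $\mathbb E\|h\|^2=O(\eta^2p)$. Now apply Lemma 4. □

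**Remark 2** (Theorem D4 needs a restriction). For $\eta\lesssim p^{-1/2}$, the main term of Theorem D4 is absorbed by its remainder. Its expansion therefore says that $\mathbb E[\theta^+-\theta]=O(p^{-1/2})$. Proposition 1 gives this when $\eta^2\lesssim\theta p^{-3/2}$, but it is false in general.

Take $m=p$, $r=B=1$, $\phi(t)=t$ and $\sigma_\star(t)=2t$, and let $W$ be orthogonal with $b=U$. Then $\theta=0$, $R=1$ and $C_{\rm ag}=0$. With $z=U^\top x$ and $x_\perp=x-zU$, the step is $h=\eta zx$, so

$$\tan\theta^+=\frac{\eta|z|\,\|x_\perp\|}{1+\eta z^2}.$$

For $\eta=p^{-3/4}$ this gives $\mathbb E[\theta^+-\theta]\gtrsim p^{-1/4}$. By continuity, the same holds at sufficiently small positive $\theta$.

## 6 MUON

Muon replaces $W$ by $W-\eta Q$, where $Q$ is the polar factor of the batch gradient. It is a partial isometry with the same row space as that gradient.

**Proposition 2** (Muon angle drift). *If $\|b\|\gtrsim1$ and $0<\theta\le\pi/4$, then*

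$$\mathbb E|\theta^+-\theta|\lesssim\eta\sqrt{\frac Bp}+\frac{\eta^2}\theta .$$

*If also $\theta\gtrsim\max\{Rp^{-1/2},\,(\eta R)^{1/2}B^{-1/4}\}$, then $\mathbb E|\theta^+-\theta|\lesssim\eta\,\theta\sqrt B/R$, which implies the bound of Theorem D5.*

*Proof.* The step moves $b$ by $h=-\eta\,Q^\top\mathbf 1/\sqrt m$. This vector has norm at most $\eta$ and lies in the span of the batch. If $\Pi$ projects onto that span, then $|\nu^\top h|\le\eta\|\Pi\nu\|$. Rotational invariance gives $\mathbb E\|\Pi\nu\|^2=\mathbb E[\operatorname{tr}\Pi]/p\le B/p$, and Lemma 4 gives the first bound. Above the stated threshold, each of its two terms is $O(\eta\theta\sqrt B/R)$. □

**Remark 3** (The threshold). In the draft's regime, $R=O(1)$ and $\eta\lesssim p^{-1/2}$, so the threshold is $O(p^{-1/4})$. Above it, the draft's batch-span conditioning hypothesis is not needed.

Under our hypotheses some threshold is necessary. In the example of Remark 2, Muon gives $\tan\theta^+=\eta\|x_\perp\|/(\|x\|+\eta|z|)$. For fixed $p$ and $\eta\to0$, the drift at $\theta=0$ is thus of order $\eta$, whereas the bound of Theorem D5 allows only $O(\eta^2)$. The example satisfies the conditioning hypothesis with $\kappa_-=1$ and $\kappa_+=p^2$. We make no claim below the threshold when $\kappa_+$ is required to stay bounded in $p$.

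## References

Jimmy Ba, Murat A. Erdogdu, Taiji Suzuki, Zhichao Wang, Denny Wu, and Greg Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation, 2022. URL https://arxiv.org/abs/2205.01445.

Sourav Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

[Draft] *Separation in Feature Alignment Between Muon and SGD*. Unsigned working draft.

Akash Kumar. Can representation learning decouple from loss minimization? Polar updates have an answer, 2026. URL https://arxiv.org/abs/2609.36240.

José L. Massera and Juan J. Schäffer. Linear differential equations and functional analysis, I. *Annals of Mathematics*, 67:517–573, 1958.

Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, volume 1206 of *Lecture Notes in Mathematics*, pages 167–241. Springer, 1986.

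David Saad and Sara A. Solla. Dynamics of on-line gradient descent learning for multilayer neural networks. In *Advances in Neural Information Processing Systems 8*, 1995.

Rishi Sonthalia, Michael Murray, and Guido Montúfar. Low rank gradients and where to find them, 2025. URL https://arxiv.org/abs/2510.01303.
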